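\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\MoM}{MoM}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Minimax Detection of Nonparametric Interactions under Gaussian Copulas without Estimating the Main Effects}
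\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The principal Hessian matrix allows one to search for product interactions among normal covariates without first finding the main effects. We extend this principle to interactions of unknown form and any fixed order $k\ge2$. The $p$ covariates follow a Gaussian copula with unknown margins and an unknown, possibly dense, correlation matrix whose eigenvalues are bounded away from zero and infinity. The response has locally bounded conditional second moments, and any $k-1$ covariates share at most $d$ interactions of order $k$. Effects of lower order need be neither sparse nor smooth. When $p\ge n$ and $\log p/n$ is small, a polynomial-time estimator recovers all $\alpha$-smooth interaction contrasts that involve a fixed number $s$ of covariates, uniformly on a fixed box, at the rate $(\log p/n)^{\alpha/(2\alpha+s)}+(d\log p/n)^{1/2}$. When $p\ge n^3$ and $s-k+1\le d\le n/\log p$, this rate is minimax optimal for both estimation and detection. We also treat categorical covariates from an unknown pairwise Markov random field whose coupling matrix has small operator norm. There, sparse two-way interactions can be estimated despite dense main effects, with a sample size logarithmic in $p$. For general designs, detection can be impossible even when the covariates are nearly independent.
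\end{abstract}

\section{Introduction}

Two covariates interact when the effect of one on the response changes with the value of the other. The search for such effects is a central task in genetics \citep{Cordell}. In that field the main effects are believed to be spread over a very large number of loci \citep{Boyle}, and the covariates are dependent. A procedure must therefore separate real interactions from spurious ones, which main effects create through this dependence. It may have to do so when neither the main effects nor the dependence can be estimated.

Most high-dimensional methods estimate the main effects. Those based on heredity admit an interaction only together with its parents \citep{Bien,Hao}, and the minimax theory of \citet{Ye} takes both kinds of effects to be sparse. The nonparametric interaction model of \citet{Stone} has been extended to many covariates by \citet{LinZhang}, \citet{Radchenko} and \citet{Bhatt}. For $p\gg n$, the last paper obtains nearly minimax rates when the components of every order are sparse and smooth. \citet{Wahl} permits much rougher nuisance components, but fewer than $n$ of them.

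\citet{Tang} take a different route. By Stein's identity, the principal Hessian matrix $\Psi=\EE\{\nabla^2m(X)\}$ of \citet{Li}, where $m$ is the regression function, is determined by low-order moments when $X$ is normal. Linear main effects drop out of $\Psi$, so they estimate it directly. \citet{Wang} propose a closely related estimator and point out that the main effects need not be sparse. Both analyses concern a matrix with $q$ nonzero entries. Consistency is obtained when $q(\log p/n)^{1/2}\to0$, and selection requires an irrepresentable condition. Moreover, $\Psi$ misses every interaction whose mixed derivative has mean zero.

It is not clear that the main effects can still be ignored outside this setting, since the analogous claim for a single main effect is false. With dense nuisance coefficients and an unknown dense precision matrix, one cannot consistently test whether a given linear coefficient is zero; see \citet{Bradic} and the related bounds of \citet{CaiGuo}.

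In this paper, we show that the obstruction disappears at order two. We prove three results.
\begin{enumerate}
\item Let the covariates follow a well-conditioned Gaussian copula, and let the response have locally bounded conditional second moments. Suppose that any $k-1$ covariates share at most $d$ interactions of order $k$. For fixed $s\ge k\ge2$, $p\ge n$ and small $\log p/n$, all $\alpha$-smooth interaction contrasts in $s$ variables can be estimated uniformly on a fixed box at the rate
\begin{equation}\label{rate}
\rho_n=\Big(\frac{\log p}{n}\Big)^{\alpha/(2\alpha+s)}+\Big(\frac{d\log p}{n}\Big)^{1/2}
\end{equation}
(Theorem \ref{t1}). Nothing further is assumed about the lower-order effects, the total number of interactions, or the precision matrix. For $p\ge n^3$ and $d\ge s-k+1$, no procedure detects interactions below a constant multiple of $\min(1,\rho_n)$ (Theorem \ref{t3}).
\item Normality is not essential. Let categorical covariates follow a pairwise Markov random field with nondegenerate margins and a coupling matrix of small operator norm. Then a sample size polynomial in $q$ and logarithmic in $p$ suffices to estimate $q$ two-way interactions, for any main effects that leave $\EE Y^2$ bounded (Theorem \ref{t2}).
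\item Some structure in the design is essential. For $p\ge n^3$, detection is impossible if one knows only that the covariates are pairwise independent with a joint density close to a product density (Theorem \ref{t4}).
\end{enumerate}
To our knowledge, Theorem \ref{t1} is the first guarantee for nonparametric interactions with $p\gg n$ in which both the main effects and the precision matrix may be dense. We do not claim that the rate in Theorem \ref{t2} is optimal.

Section \ref{s2} defines the target and explains the method. Section \ref{s3} gives the algorithm, and Section \ref{s4} states the theory. All proofs are in the Appendix.

\section{Methods}\label{s2}

\subsection{Interaction Contrasts}

We observe $n$ independent copies of an integrable response $Y$ and covariates $X\in\RR^p$. Throughout, $p\ge n\ge2$, and
\[
\lambda=(\log p/n)^{1/2},\qquad \lambda_1=\lambda\log(1/\lambda).
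\]
Suppose for now that $X_j$ has a continuous distribution function $F_j$. Define the normal scores $Z_j=\Phi^{-1}\{F_j(X_j)\}$, and let $m(z)=\EE(Y\mid Z=z)$.

For a set $I$ of $k$ indices, a point $z'\in\RR^I$ and $A\subseteq I$, let $z^A$ be $z$ with its coordinates in $A$ replaced by those of $z'$. The \emph{interaction contrast} of $I$ is
\[
\Delta_Im(z,z')=\sum_{A\subseteq I}(-1)^{|A|}m(z^A).
\]
We call $I$ \emph{active} unless $\Delta_Im=0$ almost everywhere, and we write $\cU$ for the family of active sets of size $k$. For $k=2$ the contrast is a difference of differences. In a quadratic model it equals $\beta_{ij}(z_i-z_i')(z_j-z_j')$, so $\cU$ is the off-diagonal support of $\Psi$. In general $\cU$ is larger. For $m(z)=z_1(z_2^2-1)$ and normal $Z$, we have $\Psi=0$ although $\{1,2\}$ is active.

Fix integers $2\le k\le s$ and numbers $\alpha>0$, $R\ge1$ and $M\ge2$. The integer $d\ge1$ may grow with $n$.

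\begin{condition}\label{c1}
\mbox{}
\begin{enumerate}
\item[C1.] $Z\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.
\item[C2.] $\EE(Y^2\mid Z_J=z)\le M$ for all $J$ of size $s$ and almost all $z\in[-R-2,R+2]^J$.
\item[C3.] Every set of $k-1$ indices is contained in at most $d$ members of $\cU$.
\end{enumerate}
\end{condition}

For $k=2$, C3 bounds the degree of the interaction graph. Condition C2 is only a moment bound. For example, with a suitable $M$ it allows centered main effects $\sum_{j=1}^pf_j(Z_j)$ with $\sum_j\Var f_j\le1$, where the $f_j$ are measurable and uniformly bounded on $[-R-2,R+2]$. This follows from \eqref{add} and \eqref{cond} below.

Let $I\subseteq J$ with $|I|=k$ and $|J|=s$. We call $(I,J)$ \emph{regular} if $\Delta_Im$ agrees almost everywhere with a function of $(z_J,z')$ whose H\"older norm of order $\alpha$ on $[-R-1,R+1]^{s+k}$ is at most $M$. We then identify $\Delta_Im$ with this function. Write $\|\cdot\|_R$ for the supremum norm on $[-R,R]^{s+k}$. The interactions of strength above $\rho$ are
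\[
\cU(\rho)=\{I:\ (I,J)\text{ is regular for some }J,\text{ and }\|\Delta_Im\|_R>\rho\}.
\]
If $I$ is inactive, then every $(I,J)$ is regular. If $m$ is a sum of functions of at most $k$ variables each, then $\Delta_Im$ involves only the coordinates in $I$, and one takes $s=k$. For fixed $d$, no such model is needed.

\begin{proposition}\label{p1}
Under C3, every contrast $\Delta_Im$ with $|I|=k$ depends on $z$ through at most $k+d-1$ coordinates, including those in $I$.
\end{proposition}

\subsection{Adjustment by Balancing Scores}

Stein's identity uses the scores $\Sigma^{-1}Z$, which cannot be estimated consistently under C1. We ask for less. We find vectors $\wh\omega_j$ of bounded Euclidean norm such that $\Sigma\wh\omega_j-e_j$ has small entries, where $e_j$ is the $j$th unit vector. The Euclidean norm of this error may stay of order one.

Treat the $\wh\omega_j$ as fixed, and put $S_j=\wh\omega_j^\T Z$. Let $T=S_I+\xi$ with an independent $\xi\sim N(0,\Id_k)$, and let $\wh\Lambda$ estimate $\Var(T)$. Our device is the $s$-variate function
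\begin{equation}\label{g}
g(z)=\EE(Y\mid Z_J=z,\ T=\wh\Lambda z_I).
\end{equation}
Under this conditioning, a change in $z_a$, $a\in I$, moves the mean of the remaining covariates $Z_{-J}$ approximately along the error vector $u_a=\Sigma\wh\omega_a-e_a$. A main effect $\theta^\T z$ then biases the slope of $g$ by about $\theta^\T u_a$, which need not be small. In a mixed difference, however, an additive function enters only through the entrywise product $u_a\circ u_b$, and
\[
\|u_a\circ u_b\|_2\le\|u_a\|_\infty\|u_b\|_2
\]
is small. Thus $g$ may have the wrong main effects while having nearly the right interactions. Lemma \ref{l2} makes this precise for all orders, with no smoothness assumed for the other components of $m$.

Conditioning on a score is familiar from generalized propensity methods \citep{Imai}. Entrywise constraints on the sample version of $\Sigma\omega-e_j$ are used by \citet{CLIME} and \citet{JM}. We need the bound for $\Sigma$ itself.

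\subsection{Categorical Covariates}\label{s23}

Now let each $X_j$ take values in $\{0,\dots,L\}$, with $L$ fixed. Let $W\in\{0,1\}^{Lp}$ collect the indicators of $X_j=l$ for $l\ge1$. Let $\Pi$ collect all products of two indicators that belong to different covariates.

\begin{condition}\label{c2}
$\PP(X=x)\propto\exp\{W(x)^\T AW(x)/2+a^\T W(x)\}$ for an unknown vector $a$ and an unknown symmetric $A$ with $\|A\|_\op\le c_0$. Also $\PP(X_j=l)\ge1/M$ for all $j$ and $0\le l\le L$, $\EE Y^2\le M$, and
\[
\EE(Y\mid X)=\mu+\theta^\T W+\beta^\T\Pi,
\]
where $\beta$ has at most $q$ nonzero entries.
\end{condition}

This covers Ising and Potts models, for example for genotypes with unequal allele frequencies. Both $A$ and $\theta$ may be dense, and the absolute row sums of $A$ may diverge. The third moments of $X$ need not vanish, so the moment condition of \citet{Tang} generally fails.

Following \citet{Robinson}, we remove from each product $\Pi_e$ its linear regression on $W$, whose coefficient vector is
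\[
\gamma_e=\Var(W)^{-1}\Cov(W,\Pi_e).
\]
Sparsity of such a vector is usually assumed. Lemma \ref{l3} shows that here approximate sparsity follows from the form of the design.

\section{Algorithm}\label{s3}

\subsection{Computing the Balancing Scores}

Let $n_0=\lfloor n/6\rfloor$, and take four disjoint subsamples of sizes $n_0$, $2n_0$, $2n_0$ and $n_0$. Given $n_0$ independent copies of a variable, $\MoM$ denotes the median of its means over $\lceil20s\log p\rceil$ blocks of equal size; see \citet{LM}.

From the first subsample, compute the empirical distribution functions and truncate them to $[\tau,1-\tau]$, where $\tau=\lambda^2\log(1/\lambda)$. Call the results $\wh F_j$. For every other observation, set $\wh Z_j=\Phi^{-1}\{\wh F_j(X_j)\}$. Pair the observations within the second subsample and within the third, and form the differences $V=(\wh Z-\wh Z')/\sqrt2$.

Algorithm \ref{alg} is run on the second subsample for each $j$. In it, $\sinh$ acts entrywise and $\clip$ truncates each entry to $[-1,1]$. It applies the approachability principle of \citet{Blackwell} with an exponential potential. \citet{Gupta} use the same principle to meet many calibration constraints at once.

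\begin{algorithm}[h]
\caption{Balancing vector for coordinate $j$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $V_1,\dots,V_{n_0}$, $\lambda$, $M$, and $v_0=0\in\RR^p$
\FOR{$t=1,\dots,n_0$}
\STATE $\pi_t\leftarrow\sinh(v_{t-1})$
\STATE $w_t\leftarrow-2M\pi_t/\|\pi_t\|_2$, with $w_t=0$ if $\pi_t=0$
\STATE $v_t\leftarrow v_{t-1}+\clip\{\lambda(V_tV_t^\T w_t-e_j)\}$
\ENDFOR
\STATE \textbf{Output:} $\wh\omega_j=n_0^{-1}\sum_tw_t$
\end{algorithmic}
\end{algorithm}

From the third subsample, compute
\[
\wh\Sigma_{ij}=\MoM(V_iV_j),\quad
\wh\Gamma_{ij}=\MoM\{(\wh\omega_i^\T V)(\wh\omega_j^\T V)\},\quad
\wh\mu_j=\MoM(\wh\omega_j^\T\wh Z),
\]
where $V_i$ now denotes a coordinate of $V$. The estimated scores are $\wh S_j=\wh\omega_j^\T\wh Z-\wh\mu_j$.

\subsection{Estimating the Contrasts}

For $I\subseteq J$, set $\wh\Lambda=\Id_k+\wh\Gamma_{II}$ and
\[
\wh\Theta=\begin{pmatrix}\wh\Sigma_{JJ}&(\Id_p)_{JI}\\(\Id_p)_{IJ}&\wh\Lambda\end{pmatrix}.
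\]
Let $\wh\varphi$ and $\phi$ be the densities of $N(0,\wh\Theta)$ and $N(0,\Id_k)$. Choose a Lipschitz kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^iK(t)\,dt=0$ for integers $1\le i\le\alpha$. Put $h=\lambda^{2/(2\alpha+s)}$ and $K_h(z)=\prod_{j\in J}h^{-1}K(z_j/h)$. From the fourth subsample, compute
\begin{equation}\label{ghat}
\wh g_{I,J}(x)=\MoM\left\{YK_h(\wh Z_J-x)\,
\frac{\phi(\wh\Lambda\wh Z_I-\wh S_I)}{\wh\varphi(\wh Z_J,\wh\Lambda\wh Z_I)}\right\}
\end{equation}
on the uniform grid in $[-R,R]^J$ with $n+1$ points per axis. Extend it to the box by rounding each coordinate to the grid. Set it to zero if $\wh\Theta$ is not positive definite. We estimate $\Delta_Im$ by $\Delta_I\wh g_{I,J}$, and for a threshold $t$ we select
\[
\wh\cU(t)=\Big\{I:\ \max_{J\supseteq I}\|\Delta_I\wh g_{I,J}\|_R>t\Big\}.
\]
The $p$ runs of Algorithm \ref{alg} take $O(np^2)$ operations in total, and the whole procedure takes polynomial time for fixed $s$. The estimator does not use $d$.

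\subsection{The Categorical Case}

Fix an even integer $r\ge4$ and put $\eta=\lambda^{1/2-1/r}$. With $\wh{\Var}$ denoting a sample variance, compute
\[
\wh\gamma_e\in\argmin\big\{\wh{\Var}(\Pi_e-\gamma^\T W):\ \|\gamma\|_1\le\lambda^{-1/r}\big\}.
\]
Let $\wh G$ be the sample covariance matrix of the residuals $\Pi_e-\wh\gamma_e^\T W$. For each entry $F$ of $W$ or $\Pi$, compute $\wh c(F)=\MoM\{(Y-Y')(F-F')/2\}$ from paired observations, taking $s=2$ in $\MoM$. Put $\wh b_e=\wh c(\Pi_e)-\wh\gamma_e^\T\wh c(W)$. For a large constant $C_0$, our estimator is the Dantzig selector \citep{Dantzig}
\[
\wh\beta\in\argmin\big\{\|b\|_1:\ \|\wh Gb-\wh b\|_\infty\le C_0\eta\big\}.
\]

\section{Theoretical Analysis}\label{s4}

The positive constants $c$ and $C$ may change from line to line. They depend only on $k,s,\alpha,R,M$ and $K$, or on $L,M,r$ in the categorical case.

\subsection{Non-asymptotic Results}

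The first lemma shows that balancing requires no sparsity.

\begin{lemma}\label{l1}
Assume C1 and $\lambda\le c$. With probability at least $1-3p^{-2}$, for all $i$ and $j$ we have $\|\wh\omega_j\|_2\le2M$,
\[
\Sigma\wh\omega_j=e_j+u_j+u_j'\quad\text{with}\quad\|u_j\|_\infty\le C\lambda,\quad\|u_j\|_2\le C,\quad\|u_j'\|_2\le C\lambda_1,
\]
and $|\wh\Sigma_{ij}-\Sigma_{ij}|+|\wh\Gamma_{ij}-\wh\omega_i^\T\Sigma\wh\omega_j|\le C\lambda_1$.
\end{lemma}

The second lemma takes the place of Stein's identity.

\begin{lemma}\label{l2}
Assume Condition \ref{c1} and $\lambda\le c$. On the event of Lemma \ref{l1}, for every regular $(I,J)$ the function \eqref{g} satisfies
\[
|\Delta_Ig-\Delta_Im|\le C(\lambda\sqrt d+\lambda_1)\quad\text{almost everywhere on }[-R-1,R+1]^{s+k}.
\]
\end{lemma}

These lead to our main result.

\begin{theorem}\label{t1}
Assume Condition \ref{c1} and $\lambda\le c$, and let $\rho_n$ be given by \eqref{rate}. With probability at least $1-1/p$,
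\[
\|\Delta_I\wh g_{I,J}-\Delta_Im\|_R\le C\rho_n\quad\text{for all regular }(I,J).
\]
On this event, with the same $C$,
\[
\cU(2C\rho_n)\subseteq\wh\cU(C\rho_n)\subseteq\cU.
\]
\end{theorem}

The inclusion $\wh\cU\subseteq\cU$ requires no smoothness of $m$, and no irrepresentable condition is involved. The number of active sets may be of order $dp^{k-1}$, far above $n$. For fixed $d$, Proposition \ref{p1} and the choice $s=k+d-1$ remove any restriction on the order of $m$. In that case every smooth interaction of fixed strength is detected once $n$ is a large multiple of $\log p$.

For categorical covariates, the key is a bound that does not depend on $p$.

\begin{lemma}\label{l3}
For every even $r\ge4$ there is $c_0=c_0(L,M,r)>0$ such that Condition \ref{c2} implies
$\max_e\|\gamma_e\|_{r/(r-1)}\le C$.
\end{lemma}

\begin{theorem}\label{t2}
Let $r\ge4$ be even, and assume Condition \ref{c2} with $q\ge1$ and $c_0=c_0(L,M,r)$ small enough. If $q\eta^2\le c$, then with probability at least $1-1/p$,
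\[
\|\wh\beta-\beta\|_2\le C\sqrt q\,\eta=C\sqrt q\,\Big(\frac{\log p}{n}\Big)^{1/4-1/(2r)}.
\]
\end{theorem}

Thresholding $\wh\beta$ at this bound makes no false discovery, and it finds every coefficient larger than twice the bound.

\subsection{Asymptotic Lower Bounds}

Neither term of \eqref{rate} can be improved.

\begin{theorem}\label{t3}
Let $d\ge s-k+1$ and $n^3\le p\le e^n$, with $n$ sufficiently large. For every selection procedure $\wh\cU$, there is a distribution satisfying Condition \ref{c1} under which
\[
\PP\big\{\cU(c\min(1,\rho_n))\subseteq\wh\cU\subseteq\cU\big\}\le2/3.
\]
\end{theorem}

A more accurate estimator of the contrasts could be thresholded, so the same lower bound holds for estimation. By Proposition \ref{p1}, the restriction on $d$ only excludes needlessly large values of $s$. The distributions used in the proof have known margins and no effects of order below $k$. Hence unknown margins and arbitrary lower-order effects cost nothing in rate. In the range of Theorem \ref{t3}, uniformly consistent estimation of the regular contrasts is possible if and only if $d\log p=o(n)$.

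Finally, closeness to a product distribution cannot replace C1 or Condition \ref{c2}.

\begin{theorem}\label{t4}
Let $\nu$ be $N(0,1)$ or the uniform distribution on $\{-1,1\}$. Let $0<\epsilon<1$ and $p\ge n^3$. Among distributions with $\EE Y^2\le2$, consider the hypotheses
\begin{enumerate}
\item[$H_0$:] $\EE(Y\mid X)$ is linear, the $X_j$ are pairwise independent with law $\nu$, and the density of $X$ with respect to $\nu^p$ lies in $[1-\epsilon,1+\epsilon]$;
\item[$H_1$:] $X\sim\nu^p$ and $\EE(Y\mid X)=b\tanh(X_1)\tanh(X_2)$ with $b\ge c\epsilon$.
\end{enumerate}
For an absolute constant $c>0$ and every test, the sum of the two worst-case error probabilities is at least $1-o(1)$ as $n\to\infty$.
\end{theorem}

\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $I$ be active, and fix $a\in I$. By C3, at most $d-1$ indices $l\notin I$ make $(I\setminus\{a\})\cup\{l\}$ active. For any other $l\notin I$, a further difference in coordinate $a$ gives $\Delta_{I\cup\{l\}}m=0$ almost everywhere. Hence $\Delta_Im$ does not depend on $z_l$.
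\end{proof}

We use two consequences of C1. The first, which is contained in \citet{GuoZhang}, is
\begin{equation}\label{add}
\Var\Big\{\sum_jf_j(Z_j)\Big\}\le M\sum_j\Var f_j(Z_j).
\end{equation}
To see it, expand each $f_j$ in normalized Hermite polynomials. Different degrees are uncorrelated. The polynomials of degree $i$ have as covariance matrix the $i$th entrywise power of $\Sigma$, whose operator norm is at most $M$ by Schur's inequality. The second is
\begin{equation}\label{cond}
\EE\{f(Z_{-J})^2\mid Z_J=z\}\le C\,\EE f(Z_{-J})^2,\qquad z\in[-R-2,R+2]^J.
\end{equation}
This follows from Bayes' formula. The density of $Z_J$ given $Z_{-J}$ is bounded above, and the marginal density of $Z_J$ is bounded below on the box.

\begin{lemma}\label{l4}
If $U=U'+U''$ with $\Var U'\le\sigma^2$ and $\EE|U''|\le b$, then $|\MoM(U)-\EE U'|\le C(\lambda\sigma+b)$ with probability at least $1-p^{-5s}$.
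\end{lemma}

\begin{proof}
Each block contains at least $c\lambda^{-2}$ observations. By the Chebyshev and Markov inequalities, each block mean satisfies the bound with probability at least $7/8$. Apply Hoeffding's inequality to the number of blocks that fail.
\end{proof}

In the next lemma, $\zeta=\wh Z-Z$ refers to a new observation, and moments are conditional on the first subsample.

\begin{lemma}\label{l5}
Assume C1 and $\lambda\le c$. With probability at least $1-p^{-2}$, the following hold.
\begin{enumerate}
\item[(a)] Each $\wh Z_j$ is a nondecreasing function of $Z_j$, with $|\wh Z_j|\le|Z_j|+C$ and $\wh Z_j^2\le C\log(1/\lambda)$. Also $|\zeta_j|\le C\lambda$ when $|Z_j|\le R+2$.
\item[(b)] $\|\Var(\zeta)\|_\op\le C\lambda_1^2$.
\item[(c)] $\EE[\{\omega^\T(\zeta-\EE\zeta)\}^2\mid Z_J=z]\le C\lambda_1^2\|\omega\|_2^2$ for all $\omega$, all $J$ of size $s$ and all $z\in[-R-2,R+2]^J$.
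\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bar u=\min(u,1-u)$. Apply Bernstein's inequality at the points $u=i/n$, and then use monotonicity and $1/n\le\lambda^2$. With the stated probability, for all $j$ and $u$, the empirical distribution function of $F_j(X_j)$ at $u$ is within $C(\lambda\sqrt{\bar u}+\lambda^2)$ of $u$. We take $u=\Phi(Z_j)$ and use the bound $(\Phi^{-1})'(u)\le C/\bar u$.

If $\bar u\ge2\tau$, the deviation is at most $C\lambda\sqrt{\bar u}\le\bar u/2$. The truncation is then inactive, and $|\zeta_j|\le C\lambda/\sqrt{\bar u}$. If $\bar u<2\tau$, then $|\wh Z_j|\le\Phi^{-1}(1-\tau)\le|Z_j|+C$. These bounds give (a) and
\[
\EE\zeta_j^2\le C(\lambda^2+\tau)\log(1/\tau)\le C\lambda_1^2.
\]
Part (b) follows from \eqref{add}. For (c), bound the terms with $j\in J$ by (a) and $|\EE\zeta_j|\le C\lambda_1$. Bound the sum of the other terms by \eqref{cond} and (b).
\end{proof}

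\subsection{Proof of Lemma \ref{l1}}

Condition on a first subsample for which Lemma \ref{l5} holds. The vector $V$ has mean zero and covariance $\Sigma_*=\Var(\wh Z)$. By (b), $\|\Sigma_*-\Sigma\|_\op\le C\lambda_1$, so $\Sigma_*\succeq\Id/(2M)$.

Write $V=V^0+V^1$, where $V^0=(Z-Z')/\sqrt2$ is normal and $V^1=(\zeta-\zeta')/\sqrt2$. For $\|w\|_2\le2M$ and every $l$, parts (a) and (b) give
\begin{equation}\label{second}
\EE\{(e_l^\T V)^2(w^\T V)^2\}\le2\EE\{(e_l^\T V)^2(w^\T V^0)^2\}+C\lambda_1^2\log(1/\lambda)\le C.
\end{equation}

Fix $j$, and let $\EE_{t-1}$ denote expectation given the first $t-1$ steps of Algorithm \ref{alg}. Put
\[
y_t=\lambda(V_tV_t^\T w_t-e_j),\qquad \bar y_t=\EE_{t-1}y_t=\lambda(\Sigma_*w_t-e_j).
\]
For real $y$ we have $e^{\clip(y)}\le1+y+2y^2$. Hence \eqref{second} yields
\begin{equation}\label{mgf}
\EE_{t-1}e^{\pm\clip(y_{tl})}\le1\pm\bar y_{tl}+C\lambda^2.
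\end{equation}
The choice of $w_t$ ensures that $\pi_t^\T\bar y_t\le\lambda(-\|\pi_t\|_2+|\pi_{tj}|)\le0$. Therefore
\[
\EE_{t-1}\sum_l\cosh v_{tl}\le(1+C\lambda^2)\sum_l\cosh v_{t-1,l}+\pi_t^\T\bar y_t
\le(1+C\lambda^2)\sum_l\cosh v_{t-1,l}.
\]
Since $n_0\lambda^2\le\log p$, we obtain $\EE\sum_l\cosh v_{n_0,l}\le p^C$. Iterating \eqref{mgf} also gives
\[
\EE\exp\Big\{\pm\Big(v_{n_0,l}-\sum_t\bar y_{tl}\Big)\Big\}\le p^C.
\]
By Markov's inequality and a union bound, $\|\sum_t\bar y_t\|_\infty\le C\log p$ for all $j$, with probability at least $1-p^{-2}$. Dividing by $n_0\lambda$ gives $\|\Sigma_*\wh\omega_j-e_j\|_\infty\le C\lambda$. By construction $\|\wh\omega_j\|_2\le2M$. We take $u_j=\Sigma_*\wh\omega_j-e_j$ and $u_j'=(\Sigma-\Sigma_*)\wh\omega_j$.

Finally, for $w$ and $w'$ of norm at most $2M$, the product $(w^\T V)(w'^\T V)$ differs from $(w^\T V^0)(w'^\T V^0)$ by at most $C\lambda_1$ in $L^1$. Lemma \ref{l4} and a union bound give the claims for $\wh\Sigma$ and $\wh\Gamma$. They also give
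\begin{equation}\label{mu}
|\wh\mu_j-\wh\omega_j^\T\EE\zeta|\le C\lambda\quad\text{for all }j.
\end{equation}
We include \eqref{mu} and the conclusions of Lemma \ref{l5} in the event of Lemma \ref{l1}. \qed

\subsection{Proof of Lemma \ref{l2}}

Condition on the first three subsamples. In this proof, $z\in[-R-1,R+1]^J$ and $z'\in[-R-1,R+1]^I$. We write $m(z,y)$, where $y$ is the value of $Z_{-J}$.

\paragraph{Step 1: the conditional law.}
Let $\Theta$ and $\varphi$ be the covariance matrix and the density of $(Z_J,T)$. For any $a$ and $b$,
\[
\Var(a^\T Z_J+b^\T T)=\Var(a^\T Z_J+b^\T S_I)+\|b\|_2^2.
\]
So the eigenvalues of $\Theta$ lie in $[c,C]$. By Lemma \ref{l1}, $\|\wh\Theta-\Theta\|_\op\le C\lambda_1$.

Given $Z_J=z$ and $T=\wh\Lambda z_I$, the law of $Z_{-J}$ is $Q_z=N(Bz,\Xi)$, where
\[
Bz=\Cov\{Z_{-J},(Z_J,T)\}\,\Theta^{-1}\binom{z}{\wh\Lambda z_I},\qquad
\Xi^{-1}=\Big(\Sigma^{-1}+\sum_{a\in I}\wh\omega_a\wh\omega_a^\T\Big)_{-J,-J}.
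\]
Thus $\|B\|_\op+\|\Xi^{-1}\|_\op\le C$. For $a\in I$, the vector $(e_a,\wh\Lambda e_a)$ is the column of $\wh\Theta$ indexed by $T_a$. Its image under $\Theta^{-1}$ is therefore within $C\lambda_1$ of the unit vector indexed by $T_a$. Since $\Cov(Z_{-J},T_a)=(\Sigma\wh\omega_a)_{-J}$, the column $b_a$ of $B$ satisfies
\begin{equation}\label{ba}
\|b_a-(u_a)_{-J}\|_2\le C\lambda_1.
\end{equation}

By Bayes' formula, the density of $Q_z$ with respect to the law of $Z_{-J}$ given $Z_J=z$ is at most $C/\varphi(z,\wh\Lambda z_I)\le C$. Hence C2 gives
\begin{equation}\label{m2}
\int m(z,\cdot)^2\,dQ_z\le C\quad\text{for almost all }z.
\end{equation}
For such $z$, the function $\bar m(z,y)=\int m(z,\cdot)\,dN(y,\Xi)$ is finite and smooth in $y$, and $g(z)=\bar m(z,Bz)$.

\paragraph{Step 2: a derivative bound.}
Let $\cT$ be a tensor of order $i\le k$, with Frobenius norm $\|\cT\|_F$, and let $\|y\|_2\le C$. We claim that
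\begin{equation}\label{der}
|\langle\cT,\nabla_y^i\bar m(z,y)\rangle|\le C\|\cT\|_F.
\end{equation}
Let $P=N(y,\Xi)$. Differentiating the normal density writes the inner product as $\int m(z,\cdot)H\,dP$. Here $H$ is a Hermite polynomial of degree $i$ with
\[
\int H^2\,dP\le i!\,\|\Xi^{-1}\|_\op^i\|\cT\|_F^2.
\]
Gaussian hypercontractivity gives $\|H\|_{L^4(P)}\le C\|\cT\|_F$. The laws $P$ and $Q_z$ have the same covariance, and their means are at bounded Mahalanobis distance. So $\ell=dP/dQ_z$ satisfies $\int\ell^2\,dP\le C$. By \eqref{m2} and two applications of the Cauchy--Schwarz inequality,
\[
\Big|\int m(z,\cdot)H\ell\,dQ_z\Big|\le C\Big(\int H^2\ell\,dP\Big)^{1/2}\le C\|H\|_{L^4(P)}.
\]
This proves \eqref{der}.

\paragraph{Step 3: expanding the contrast.}
Let $\sigma_a$ and $\tau_a$ replace $z_a$ by $z_a'$ in the first and the second argument of $\bar m(z,Bz)$, respectively. These operations commute, and $\Delta_Ig=\prod_{a\in I}(1-\sigma_a\tau_a)\bar m$. Expand the product using
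\[
1-\sigma_a\tau_a=(1-\sigma_a)+\sigma_a(1-\tau_a).
\]
For $A\subseteq I$, let $f_A(y)=\sum_{A'\subseteq I\setminus A}(-1)^{|A'|}\bar m(z^{A\cup A'},y)$. The fundamental theorem of calculus gives
\begin{equation}\label{leib}
\Delta_Ig=f_\emptyset(Bz)+\sum_{\emptyset\ne A\subseteq I}\ \prod_{a\in A}(z_a-z_a')\int_{[0,1]^A}\Big\langle\bigotimes_{a\in A}b_a,\ \nabla^{|A|}f_A(y_t)\Big\rangle dt,
\end{equation}
where $y_t=Bz-\sum_{a\in A}t_a(z_a-z_a')b_a$ has bounded norm. The first term averages $\Delta_Im$ over $z_{-J}$. Since $(I,J)$ is regular, it equals $\Delta_Im(z,z')$ almost everywhere.

\paragraph{Step 4: most entries of the derivative vanish.}
Fix $A$ with $|A|=i\ge1$. Call a tuple $(l_1,\dots,l_i)$ of indices outside $J$ \emph{relevant} if it has a repeated index, or if $(I\setminus A)\cup\{l_1,\dots,l_i\}$ is active.

The function $f_A$ is a Gaussian convolution of $\Delta_{I\setminus A}m$ in $y$. Suppose that a tuple is not relevant. By Fubini's theorem, for almost all $(z,z')$ the contrast of $f_A$ in the coordinates $l_1,\dots,l_i$ vanishes almost everywhere. By continuity it vanishes everywhere, so $\partial_{l_1}\cdots\partial_{l_i}f_A=0$. In \eqref{leib} we may therefore replace $\bigotimes_{a\in A}b_a$ by its restriction $\cT$ to the relevant tuples.

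By \eqref{ba}, replacing each $b_a$ by $(u_a)_{-J}$ changes $\cT$ by at most $C\lambda_1$ in Frobenius norm. After this replacement, we bound the squared norm in two parts.
\begin{itemize}
\item Tuples with a repetition among $l_1,\dots,l_{i-1}$ contribute at most $C\lambda^2$. Indeed, $\sum_lu_{al}^2u_{bl}^2\le\|u_a\|_\infty^2\|u_b\|_2^2\le C\lambda^2$, and the sum over each other index is at most $C$.
\item If $l_1,\dots,l_{i-1}$ are distinct, they form with $I\setminus A$ a set of size $k-1$. By C3, at most $d+k$ values of $l_i$ make the tuple relevant. The sum over $l_i$ is at most $C(d+k)\lambda^2$, and the sum over the other indices is at most $C$.
\end{itemize}
Thus $\|\cT\|_F\le C(\lambda\sqrt d+\lambda_1)$. Applying \eqref{der} to each term of $f_A$ completes the proof. \qed

\subsection{Proof of Theorem \ref{t1}}

Condition on the first three subsamples, on the event of Lemma \ref{l1}. Fix $(I,J)$ and a grid point $x$. Let $U$ be the variable inside the braces in \eqref{ghat}, and let
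\[
U'=YK_h(Z_J-x)\,\frac{\phi(\wh\Lambda Z_I-S_I)}{\varphi(Z_J,\wh\Lambda Z_I)}.
\]
The density of $T$ given $Z$ is $\phi(\cdot-S_I)$. So Bayes' formula gives
\[
\EE U'=g_h(x):=\int K_h(z-x)g(z)\,dz.
\]
The ratio in $U'$ is bounded on the support of the kernel, so C2 gives $\Var U'\le Ch^{-s}$.

Since $s\ge2$, the ratio $\lambda/h$ is small when $\lambda$ is small. By Lemma \ref{l5}(a), both $U$ and $U'$ vanish unless $\|Z_J-x\|_\infty\le2h$. On that set, the Lipschitz continuity of $K$ and $\phi$ and the bound $\|\wh\Theta-\Theta\|_\op\le C\lambda_1$ imply
\[
|U-U'|\le C|Y|h^{-s}\big(\lambda/h+\lambda_1+\|\wh S_I-S_I\|_2\big).
\]
Condition on $Z_J$ and use C2, Lemma \ref{l5}(c) and \eqref{mu}. This gives $\EE|U-U'|\le C(\lambda/h+\lambda_1)$. By Lemma \ref{l4},
\[
|\wh g_{I,J}(x)-g_h(x)|\le C(\lambda h^{-s/2}+\lambda/h+\lambda_1)\le Ch^\alpha.
\]
The last step uses $\lambda h^{-s/2}=h^\alpha=\lambda^{2\alpha/(2\alpha+s)}$ and $s\ge2$. There are at most $p^{3s}$ triples $(I,J,x)$, so the bound holds for all of them with total probability at least $1-4p^{-2}\ge1-1/p$.

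Now let $(I,J)$ be regular. Because $K_h$ is a product kernel and $\int K=1$, the contrast $\Delta_Ig_h$ is the kernel smoothing of $\Delta_Ig$ in all $s+k$ variables. Lemma \ref{l2} and a Taylor expansion of $\Delta_Im$ give
\[
\|\Delta_Ig_h-\Delta_Im\|_R\le C(\lambda\sqrt d+\lambda_1+h^\alpha).
\]
Rounding to the grid changes $\Delta_Im$ by at most $Cn^{-\min(\alpha,1)}\le Ch^\alpha$. This proves the first claim. The second follows because every $(I,J)$ with $I$ inactive is regular and has zero contrast. \qed

\subsection{Proof of Lemma \ref{l3}}

We use the Gaussian decoupling of \citet{BB} and a covariance representation in the manner of \citet{HS}. The bound then comes from a self-improving inequality in Schatten norms.

\paragraph{Step 1: decoupling.}
Let $B=(A+c_0\Id)^{1/2}$, so that $\|B\|_\op^2\le2c_0$, and assume $c_0\le1/4$. Since $W^\T W$ is the sum of the entries of $W$, we have $\PP(X=x)\propto\exp(\|BW\|_2^2/2+\tilde a^\T W)$ for some $\tilde a$. Define
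\[
\psi(y)=\log\sum_x\exp\{(\tilde a+y)^\T W(x)\}.
\]
This is a sum of $p$ functions, each depending on one block of $L$ coordinates.

Let $Q=BW+\xi$ with $\xi$ standard normal and independent of $X$. Given $Q$, the covariates are independent, with law proportional to $\exp\{(\tilde a+BQ)^\T W\}$. The matrix
\[
D=\Var(W\mid Q)=\nabla^2\psi(BQ)
\]
is block diagonal, with blocks $0\preceq D_j\preceq\Id$. The density of $Q$ is proportional to $e^{-U}$, where $U(y)=\|y\|_2^2/2-\psi(By)$. Hence $\nabla^2U\succeq\Id/2$.

By \citet{Caffarelli}, $Q$ is the image of a standard normal vector under a $\sqrt2$-Lipschitz map. The Gaussian inequality of \citet{Pisier} then gives, for smooth $f$ and $t\in\{2,r\}$,
\begin{equation}\label{poin}
\EE|f(Q)-\EE f(Q)|^t\le C\,\EE\|\nabla f(Q)\|_2^t.
\end{equation}
In particular $\Var\{\PP(X_j=l\mid Q)\}\le Cc_0$. Fix $i\ne j$. If $c_0$ is small, Chebyshev's inequality shows that, with probability at least $1/2$, all conditional probabilities of $X_i$ and $X_j$ exceed $1/(2M)$. On that event $D_i,D_j\succeq\Id/(4M^2)$. Together with $\Var(W)=\EE D+\Var\{\nabla\psi(BQ)\}$ and \eqref{poin}, this yields
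\begin{equation}\label{nondeg}
\EE D\succeq c\,\Id,\qquad\EE(D_i\otimes D_j)\succeq c\,\Id,\qquad c\,\Id\preceq\Var(W)\preceq C\,\Id.
\end{equation}

\paragraph{Step 2: a covariance representation.}
Fix $u\in\RR^{Lp}$. Put $\delta=\Var(W)^{-1}u$ and $f(y)=\delta^\T\nabla\psi(By)$, so that $f(Q)=\EE(\delta^\T W\mid Q)$. Let $\cL=-\sum_i\partial_i^2+\nabla U\cdot\nabla$, and let
\[
\chi=\int_0^\infty e^{-t\cL}\{f-\EE f(Q)\}\,dt,\qquad\text{so that}\quad\cL\chi=f-\EE f(Q).
\]
The function $\chi$ has bounded derivatives of every positive order. Indeed, $U$ is strongly convex with bounded derivatives of order two and above. So every derivative of the associated Langevin flow in its starting point decays exponentially in $t$.

Define the random vector $v=\delta+B\nabla\chi(Q)$. For a function $F$ of $X$, let $\bar F(y)$ be its mean under the product law with parameter $\tilde a+y$. Then $\Cov(F,\delta^\T W\mid Q)=\nabla\bar F(BQ)^\T\delta$. Integration by parts gives
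\[
\Cov\{\bar F(BQ),f(Q)\}=\EE\{\nabla\bar F(BQ)^\T B\nabla\chi(Q)\}.
\]
By the law of total covariance,
\begin{equation}\label{rep}
\Cov(F,\delta^\T W)=\EE\{\nabla\bar F(BQ)^\T v\}.
\end{equation}
Taking for $F$ the entries of $W$ shows that $u=\EE(Dv)$.

\paragraph{Step 3: bounding $v$ by $u$.}
For a matrix, $\|\cdot\|_r$ denotes the Schatten norm. For a random vector or matrix, write $\|\cdot\|_{(r)}=(\EE\|\cdot\|_r^r)^{1/r}$. Let $H=\nabla^2\chi$. Differentiating $\cL\chi=f-\EE f$ twice gives, at the point $Q$,
\[
\cL H+(\nabla^2U)H+H(\nabla^2U)=\nabla^2f-\nabla^3U[\nabla\chi]=B\,\nabla^3\psi(BQ)[v]\,B.
\]
The matrix $\nabla^3\psi(BQ)[v]$ is block diagonal, and the third cumulants of $W$ are bounded. Its Schatten norm is therefore at most $C\|v\|_r$.

Multiply the equation by $H^{r-1}$, and take the trace and the expectation. Integration by parts and the convexity of $H\mapsto\tr H^r$ give
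\[
\EE\tr(H^{r-1}\cL H)=\sum_i\EE\tr\{\partial_i(H^{r-1})\,\partial_iH\}\ge0.
\]
Since $r$ is even, $2\tr\{(\nabla^2U)H^r\}\ge\|H\|_r^r$. H\"older's inequality now yields
\[
\|H\|_{(r)}\le Cc_0\|v\|_{(r)}.
\]

The gradient of $v_i$ is the $i$th row of $BH$. By Jensen's inequality,
\[
\sum_i\|\nabla v_i\|_2^r=\sum_i(BH^2B)_{ii}^{r/2}\le\tr\{(BH^2B)^{r/2}\}=\|BH\|_r^r.
\]
Applying \eqref{poin} to each $v_i$, we obtain
\begin{equation}\label{fluct}
\|v-\EE v\|_{(r)}\le Cc_0^{3/2}\|v\|_{(r)}.
\end{equation}
Next, $(\EE D)\EE v=u-\EE\{D(v-\EE v)\}$. Both $D$ and $(\EE D)^{-1}$ are block diagonal with bounded blocks of size $L$, so they are bounded on $\ell_r$. Hence
\[
\|\EE v\|_r\le C\|u\|_r+C\|v-\EE v\|_{(r)}.
\]
The constants do not depend on $c_0$. For small $c_0$, combining this with \eqref{fluct} gives $\|v\|_{(r)}\le C\|u\|_r$.

\paragraph{Step 4: duality.}
For $F=\Pi_e$, the gradient $\nabla\bar F$ has at most $2L$ nonzero entries, each bounded by one. By \eqref{rep},
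\[
|\gamma_e^\T u|=|\Cov(\Pi_e,\delta^\T W)|\le C\|v\|_{(r)}\le C\|u\|_r.
\]
Since $u$ is arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{t2}}

By Hoeffding's inequality and Lemma \ref{l4}, with probability at least $1-1/p$, all sample covariances of $(W,\Pi)$ and all $\wh c(F)$ are within $C\lambda$ of their population values. We work on this event. Population moments below treat $\wh\gamma_e$ as fixed.

Let $r'=r/(r-1)$. Set to zero the entries of $\gamma_e$ that are smaller in absolute value than $C'\lambda^{1/r'}$, where $C'$ is large. By Lemma \ref{l3}, the resulting vector has $\ell_1$ norm at most $\lambda^{-1/r}$. Its squared distance from $\gamma_e$ is at most $C\lambda^{2/r'-1}=C\eta^2$. On the $\ell_1$ ball of radius $\lambda^{-1/r}$, the sample and population residual variances differ by at most $C\lambda^{1-2/r}=C\eta^2$. With \eqref{nondeg}, this gives
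\begin{equation}\label{gam}
\Var\{(\wh\gamma_e-\gamma_e)^\T W\}\le C\eta^2\quad\text{for all }e.
\end{equation}

Let $\widetilde\Pi_e=\Pi_e-\gamma_e^\T W$ and $G=\Var(\widetilde\Pi)$. Since $\widetilde\Pi$ is uncorrelated with $W$, we have $\Cov(\widetilde\Pi,Y)=G\beta$. The same orthogonality and \eqref{gam} imply
\[
\max_{e,e'}|\wh G_{ee'}-G_{ee'}|\le C\eta^2,\qquad\|\wh b-G\beta\|_\infty\le C\eta.
\]

For any vector $b$, let $b_{ij}$ be its block for the covariates $i$ and $j$. Given $Q$ the covariates are independent. Keeping the second-order terms of the conditional Hoeffding decomposition and using \eqref{nondeg}, we find
\[
b^\T Gb\ge\EE\Var(b^\T\widetilde\Pi\mid Q)\ge\sum_{i<j}b_{ij}^\T\EE(D_i\otimes D_j)b_{ij}\ge c\|b\|_2^2.
\]
As $\beta^\T G\beta\le\Var Y\le M$, it follows that $\|\beta\|_1\le C\sqrt q$. Thus $\|\wh G\beta-\wh b\|_\infty\le C\eta+C\eta^2\sqrt q\le C_0\eta$, and $\beta$ is feasible.

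The error $\delta=\wh\beta-\beta$ therefore satisfies $\|\delta\|_1\le2\sqrt q\|\delta\|_2$ and $\|\wh G\delta\|_\infty\le2C_0\eta$. Hence
\[
c\|\delta\|_2^2\le\delta^\T G\delta\le C\eta\sqrt q\,\|\delta\|_2+Cq\eta^2\|\delta\|_2^2.
\]
For small $q\eta^2$, the last term is absorbed by the left side. \qed

\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}

As in \citet{CaiGuo} and \citet{Bradic}, we hide a set of weakly associated covariates at random positions. The next lemma does this without requiring joint normality.

Let $I=\{1,\dots,k\}$, and let $\nu$ be a distribution on $\RR$. For each integer $N$, suppose that we are given the following.
\begin{itemize}
\item A vector $U$ of at most $kN$ independent variables with law $\nu$.
\item A conditional density $\ell_1(U,\cdot)$ of $X_I$ with respect to $\nu^k$, under which $X_I$ has marginal law $\nu^k$.
\item A response $Y=f(U)+\varepsilon$, where $\varepsilon$ is independent of $(U,X_I)$ with density $p_0(y)=\frac32(1+|y|)^{-4}$. Note that $\EE\varepsilon=0$ and $\EE\varepsilon^2=1$.
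\end{itemize}
Under $P_\iota$, the entries of $U$ are placed among $X_{k+1},\dots,X_p$ by an injection $\iota$. The remaining covariates are independent draws from $\nu$. Under $P_0$, the pair $(X_I,Y)$ has the same law, but all of $X_{k+1},\dots,X_p$ are independent draws from $\nu$, independent of it.

\begin{lemma}\label{l6}
Suppose that $\EE\ell_1(U,X_I)^2+\EE f(U)^{16}$ is bounded uniformly in $N$. Suppose that $f$ and $\ell_1$ are invariant under a group of permutations of $U$ whose orbits have size $N$. Then there is a constant $C'$ with the following property. For $N=\lceil C'n/\log p\rceil$ and $p\ge n^3$, the total variation distance between $P_0^n$ and the uniform mixture of the $P_\iota^n$ tends to zero as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $\ell$ be the density of $(U,X_I,Y)$ with respect to the product of the laws of $U$ and $(X_I,Y)$. Let $\|\cdot\|$ be the $L^2$ norm under this product. We have
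\[
(1+|t|)^{-4}\le p_0(y-t)/p_0(y)\le(1+|t|)^4.
\]
By Jensen's inequality, $\ell\le\ell_1(1+|f|)^4\{1+\EE(|f|\mid X_I)\}^4$. H\"older's inequality then gives $\|\ell\|^2=\EE\ell\le C_1$, uniformly in $N$.

Since $\ell$ has mean one over $U$, its Hoeffding decomposition in $U$ is $\ell=1+\sum_{A\ne\emptyset}\ell_A$. The norms $\|\ell_A\|$ are invariant under the group. A uniformly random group element maps a nonempty set $A$ into a given set $O$ with probability at most $|O|/N$. Averaging over the group therefore gives
\[
\sum_{\emptyset\ne A\subseteq O}\|\ell_A\|^2\le C_1|O|/N.
\]

Let the ranges of $\iota$ and $\iota'$ share $t$ coordinates. Under $P_0$, the two likelihood ratios are independent given $(X_I,Y)$ and these coordinates. The last display and the Cauchy--Schwarz inequality yield
\[
\EE_0\Big(\frac{dP_\iota}{dP_0}\frac{dP_{\iota'}}{dP_0}\Big)\le1+C_1t/N.
\]
For independent uniform injections, $t$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable \citep[Theorem 4]{Hoeffding}. With $C'=4C_1$, the $\chi^2$ divergence of the mixture from $P_0^n$ satisfies
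\[
1+\chi^2\le\EE e^{C_1nt/N}\le\exp\Big\{\frac{(kN)^2p^{1/4}}{p-k}\Big\}.
\]
The right side tends to one, since $N\le n\le p^{1/3}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
It suffices to treat the two terms of \eqref{rate} separately.

\emph{The first term.} Take $X\sim N(0,\Id_p)$ and independent standard normal noise. Let $\kappa$ be a smooth odd function supported in $(-1,1)$, with $|\kappa|\le\kappa(1/2)=1$. For $\lfloor p/s\rfloor$ disjoint sets $J$ of size $s$, let
\[
m_J(z)=c_1h^\alpha\prod_{j\in J}\kappa(z_j/h).
\]
The active sets are the subsets of $J$ of size $k$, so C3 holds because $d\ge s-k+1$. For small $c_1$, C2 holds, and these sets are regular with strength at least $c_1h^\alpha$. A successful procedure therefore identifies $J$. The Kullback--Leibler divergence of the sample from the model $m=0$ is at most $Cc_1^2nh^{2\alpha+s}=Cc_1^2\log p$. For small $c_1$ and large $p$, Fano's inequality bounds the average probability of success by $1/2$.

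\emph{The second term.} We apply Lemma \ref{l6} with $\nu=N(0,1)$. Index $U$ as $U_{al}$, where $a\in I$ and $l$ is an integer modulo $N$. Put $\bar U_a=N^{-1/2}\sum_lU_{al}$ and $d'=\min(d,N)$. With independent standard normal $\xi_a$, define
\[
X_a=\frac{\bar U_a+\sqrt8\,\xi_a}{3},\qquad
f(U)=(d'N^{k-1})^{-1/2}\sum_{l_1+\dots+l_k\in\{1,\dots,d'\}}\ \prod_{a\in I}U_{al_a},
\]
where the sum of the indices is taken modulo $N$.

We have $\EE f^2=1$, so $\EE f^{16}\le C$ by hypercontractivity. The ratio $\ell_1$ is a product of $k$ bivariate normal copula densities with correlation $1/3$. Since $1/3<1/2$, the moment $\EE\ell_1^2$ is finite, and it does not depend on $N$. Both $f$ and $\ell_1$ are invariant under cyclic shifts of the $k$ blocks by amounts that sum to zero. For $k\ge2$, the orbits of this group are the blocks. So the lemma applies, and its conclusion is unchanged when we multiply $Y$ by a small constant $c_1$.

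Next we verify Condition \ref{c1} under $P_0$ and $P_\iota$. The covariates are jointly normal with unit variances, and the eigenvalues of $\Sigma$ lie in $[2/3,4/3]$. The function $z\mapsto\EE(Y^2\mid Z_J=z)$ is a nonnegative polynomial of degree at most $2k$ in $s$ variables, with mean $2c_1^2$. By equivalence of norms on such polynomials, it is at most $Cc_1^2\le M$ on the box. Under $P_\iota$ the regression function is $c_1f(U)$, so C3 holds and $I$ is inactive.

Under $P_0$, since $\EE(U_{al}\mid X_I)=X_a/(3\sqrt N)$ and the blocks are independent, the regression function is
\[
c_1\EE(f\mid X_I)=c_13^{-k}(d'/N)^{1/2}\prod_{a\in I}X_a.
\]
So $I$ is the only active set. It is regular for small $c_1$, and its strength is at least $c\min(1,\lambda\sqrt d)$, because $N\le C\lambda^{-2}$. A successful procedure must select $I$ under $P_0$ and reject it under every $P_\iota$. By Lemma \ref{l6}, it fails with probability at least $1/2-o(1)$ under one of these distributions.
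\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Apply Lemma \ref{l6} with $k=2$, $U=(U_1,\dots,U_N)$, the full permutation group, and
\[
f=N^{-1/2}\sum_lU_l,\qquad\ell_1=1+\epsilon\tanh(x_1)\tanh(x_2)\tanh(f).
\]
The moment bounds hold because $\ell_1\le2$ and $f$ is sub-Gaussian. Also $\EE Y^2=2$. Each of the three hyperbolic tangents has mean zero, so the covariates are pairwise independent with law $\nu$. Hence every $P_\iota$ belongs to $H_0$.

Under $P_0$ we have $X\sim\nu^p$ and
\[
\EE(Y\mid X)=\epsilon\,\EE\{f\tanh(f)\}\tanh(X_1)\tanh(X_2).
\]
Since $\EE f^2=1$ and $\EE f^4\le3$, the Paley--Zygmund inequality gives $\EE\{f\tanh(f)\}\ge c$. Thus $P_0$ belongs to $H_1$, and Lemma \ref{l6} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bauerschmidt and Bodineau(2019)]{BB} Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2582--2588.
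\bibitem[Bhattacharya et~al.(2023)]{Bhatt} Bhattacharya, S., Fan, J. and Mukherjee, D. (2023). Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851.
\bibitem[Bien et~al.(2013)]{Bien} Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann. Statist.} 41, 1111--1141.
\bibitem[Blackwell(1956)]{Blackwell} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.} 6, 1--8.
\bibitem[Boyle et~al.(2017)]{Boyle} Boyle, E. A., Li, Y. I. and Pritchard, J. K. (2017). An expanded view of complex traits: from polygenic to omnigenic. \emph{Cell} 169, 1177--1186.
\bibitem[Bradic et~al.(2022)]{Bradic} Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50, 615--639.
\bibitem[Caffarelli(2000)]{Caffarelli} Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 547--563.
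\bibitem[Cai and Guo(2017)]{CaiGuo} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\bibitem[Cai et~al.(2011)]{CLIME} Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.
\bibitem[Cand\`es and Tao(2007)]{Dantzig} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.
\bibitem[Cordell(2009)]{Cordell} Cordell, H. J. (2009). Detecting gene--gene interactions that underlie human diseases. \emph{Nat. Rev. Genet.} 10, 392--404.
\bibitem[Guo and Zhang(2022)]{GuoZhang} Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.} 150, 1037--1058.
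\bibitem[Gupta et~al.(2022)]{Gupta} Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. In \emph{Innovations in Theoretical Computer Science}.
\bibitem[Hao et~al.(2018)]{Hao} Hao, N., Feng, Y. and Zhang, H. H. (2018). Model selection for high-dimensional quadratic regression via regularization. \emph{J. Amer. Statist. Assoc.} 113, 615--625.
\bibitem[Helffer and Sj\"ostrand(1994)]{HS} Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74, 349--409.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Imai and van Dyk(2004)]{Imai} Imai, K. and van Dyk, D. A. (2004). Causal inference with general treatment regimes: generalizing the propensity score. \emph{J. Amer. Statist. Assoc.} 99, 854--866.
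\bibitem[Javanmard and Montanari(2014)]{JM} Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\bibitem[Li(1992)]{Li} Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{J. Amer. Statist. Assoc.} 87, 1025--1039.
\bibitem[Lin and Zhang(2006)]{LinZhang} Lin, Y. and Zhang, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. \emph{Ann. Statist.} 34, 2272--2297.
\bibitem[Lugosi and Mendelson(2019)]{LM} Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.} 19, 1145--1190.
\bibitem[Pisier(1986)]{Pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 167--241.
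\bibitem[Radchenko and James(2010)]{Radchenko} Radchenko, P. and James, G. M. (2010). Variable selection using adaptive nonlinear interaction structures in high dimensions. \emph{J. Amer. Statist. Assoc.} 105, 1541--1553.
\bibitem[Robinson(1988)]{Robinson} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\bibitem[Stone(1994)]{Stone} Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.} 22, 118--171.
\bibitem[Tang et~al.(2020)]{Tang} Tang, C. Y., Fang, E. X. and Dong, Y. (2020). High-dimensional interactions detection with sparse principal Hessian matrix. \emph{J. Mach. Learn. Res.} 21, 1--25.
\bibitem[Wahl(2014)]{Wahl} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\bibitem[Wang et~al.(2021)]{Wang} Wang, C., Jiang, B. and Zhu, L. (2021). Penalized interaction estimation for ultrahigh dimensional quadratic regression. \emph{Statist. Sinica} 31, 1549--1570.
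\bibitem[Ye and Yang(2018)]{Ye} Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.
\end{thebibliography}

\end{document}
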